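# An elementary proof of the mean square error expansion for the Wang–Yu differenced estimator of error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an equidistant design, normal errors and a twice continuously differentiable mean function, Wang and Yu (2017) gave the bias, the second-order variance and the optimal order of a differenced estimator of error variance. Their theorem is proved here by a short scalar argument, for all difference orders $2k$ with $k\to\infty$ and $k/n\to0$. The variance comes from counting the points shared by two windows. Asymptotic normality then follows from a covariance identity and the central limit theorem for i.i.d. variables, without matrix calculations or limit theory for quadratic forms. The centering at the leading bias term in their normality theorem is shown to be valid for all such mean functions if and only if $k=O(n^{7/8})$. The variance expansion and the normal limit are also extended to errors with a finite fourth moment.

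*Keywords:* Asymptotic normality; Difference order; Mean square error; Moving average; Nonparametric regression

## 1. Introduction

Suppose that the data follow the regression model

$$y_i=m(x_i)+\epsilon_i\quad(i=1,\ldots,n),\tag{1}$$

with equidistant design $x_i=i/n$, unknown mean function $m$, and i.i.d. errors of mean zero and variance $\sigma^2>0$. If the errors were observed, $\sigma^2$ could be estimated by

$$S=\frac1n\sum_{l=1}^n\epsilon_l^2 .$$

The mean square error (MSE) of $S$, namely $\mathrm{var}(\epsilon^2)/n$, is the benchmark for feasible estimators.

Hall and Marron (1990) reached this benchmark asymptotically with the residuals of a kernel fit. Rice (1984), Gasser et al. (1986) and Hall et al. (1990) removed the mean by differencing instead. For an integer $1\le k<n/2$, a differenced estimator has the form

$$\hat\sigma^2_d=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Big(\sum_{j=-k}^kd_jy_{i+j}\Big)^2,\qquad \sum_jd_j=0,\quad\sum_jd_j^2=1.\tag{2}$$

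A fixed difference sequence does not attain the benchmark; see Dette et al. (1998) and Dai et al. (2022) for comparisons. Tong and Wang (2005) attained it by combining a growing number of lags. Wang and Yu (2017), henceforth WY, attained it within the class (2), by letting $k\to\infty$ and taking

$$d_0=\Big(\frac{2k}{2k+1}\Big)^{1/2},\qquad d_j=-\frac{d_0}{2k}\quad(1\le|j|\le k).\tag{3}$$

We write $\hat\sigma^2$ for this estimator, which is their $\hat\sigma^2_{D_1}$. The main theorem of WY, their Theorem 3, gives its bias, its variance to second order and the optimal $k$. Their Theorem 4 adds asymptotic normality.

This paper gives simpler proofs, which use no result of WY. Section 2 reviews the existing arguments. Section 3 obtains the main theorem under its original assumptions and deduces asymptotic normality from it. One assertion in Theorem 4 of WY is false as printed, so we prove a corrected version and find the exact range in which the printed version holds. Section 4 treats non-normal errors, and Section 5 discusses the scope of the method. The proofs are in four appendices, of which Appendix A alone proves the main theorem.

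As for notation, we put $q=2k+1$, $N=n-2k$, $I=\{k+1,\ldots,n-k\}$ and

$$L_2=\int_0^1m''(x)^2\,dx,\qquad \tau=\mathrm{var}(\epsilon_1^2),\qquad r_n=\frac k{n^2}+\frac1{nk}.$$

All limits are taken as $n\to\infty$, with $m$ and the error distribution fixed.

## 2. Comments on the existing proofs

The only earlier proof of the main theorem that we know is that of WY. They write $\hat\sigma^2=Y^{\mathrm T}AY/N$, where $Y$ is the vector of observations and $A$ is an $n\times n$ band matrix. They then apply the variance formula for a normal quadratic form (Buckley et al., 1988). With $m_n=\mathrm EY$, the work lies in the two estimates

$$\mathrm{tr}(A^2)=N\Big\{1+\frac5{6k}+o\Big(\frac1k\Big)\Big\},\qquad m_n^{\mathrm T}A^2m_n=o\Big(\frac nk\Big),$$

which their Appendix C states without derivation.

The second estimate does not hold throughout the range $k=o(n)$. For $m(x)=x^2$, all the differences $\sum_jd_jm(x_{i+j})$ equal one number $\mu$ of order $k^2/n^2$. The first $k$ entries of $Am_n$ are then $-\mu l/(2kq)^{1/2}$, $l=1,\ldots,k$. Hence $m_n^{\mathrm T}A^2m_n\ge\mu^2(k+1)/12$, which is not $o(n/k)$ if $k\ge n^{5/6}$.

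For asymptotic normality, WY invoke the central limit theorem of Whittle (1964). As quoted there, it concerns Toeplitz forms with a fixed coefficient sequence. The entries of $A$ change with $n$, and $A$ is not Toeplitz near its corners, so a further argument is needed.

Tong et al. (2013) carry out the matrix method in detail for two related estimators. Their second-order variance expansion rests on five estimates of traces and related matrix expressions. Their normality proof separates a boundary matrix from a Toeplitz matrix before applying Whittle's theorem. It assumes a sixth moment and a bandwidth $n^r$ with $0<r<1/2$.

We retain the Taylor expansion that WY use for the bias, and replace the other steps as follows.

| Step | Matrix method | This paper |
|---|---|---|
| Variance due to the errors | Evaluation of $\mathrm{tr}(A^2)$ | Overlap of two windows, with an exact answer |
| Variance due to the mean | Estimate of $m_n^{\mathrm T}A^2m_n$ | Triangle inequality |
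| Boundary effects | Corner blocks of $A$ | No separate treatment |
| Normal limit | Whittle's theorem | Covariance with $S$, and the i.i.d. central limit theorem |

The ingredients have precedents. Hall et al. (1990) expressed the first-order variance, for a fixed order, through the autocorrelations of the difference sequence. The decomposition (5) below is standard, and Tong et al. (2013, Appendix A) combine it with stationarity for the lagged Rice estimator. Approximation by $S$ appears in Müller et al. (2003), for another estimator and a random design. Deducing a limit law from a comparison of variances is the projection idea of Hájek (1968), and the orthogonality behind it parallels that of Fisher (1925) for efficient statistics. Our contribution is to combine these ideas through the closed formula (7) and the identity in Theorem 2.

## 3. Main results

### 3.1. Mean square error based on moving averages

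Let $\bar y_i=q^{-1}\sum_{|j|\le k}y_{i+j}$ be the average over the window centered at $i$, with the center included, and define $\bar\epsilon_i$ likewise. For the sequence (3),

$$\sum_jd_jy_{i+j}=d_0\Big(y_i-\frac{q\bar y_i-y_i}{2k}\Big)=\Big(\frac q{2k}\Big)^{1/2}(y_i-\bar y_i).$$

This is the familiar relation between a deleted residual and an ordinary residual. The $i$th difference is therefore $\mu_i+Z_i$, where

$$\mu_i=\sum_jd_jm(x_{i+j}),\qquad Z_i=\sum_jd_j\epsilon_{i+j}=\Big(\frac q{2k}\Big)^{1/2}(\epsilon_i-\bar\epsilon_i).\tag{4}$$

The $Z_i$, $i\in I$, form a stationary sequence with mean zero and variance $\sigma^2$. Expanding the squares gives

$$\hat\sigma^2=B+C+T,\qquad B=\frac1N\sum_{i\in I}\mu_i^2,\quad C=\frac2N\sum_{i\in I}\mu_iZ_i,\quad T=\frac1N\sum_{i\in I}Z_i^2.\tag{5}$$

Since $\mathrm EC=0$ and $\mathrm ET=\sigma^2$, the bias is exactly $B$. The following result is Theorem 3 of WY, with the remainders made explicit.

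**Theorem 1.** *In model (1), let the errors be normal and let $m\in C^2[0,1]$. If $k\to\infty$ and $k/n\to0$, then*

$$\mathrm{bias}(\hat\sigma^2)=\{L_2+o(1)\}\frac{k^4}{36n^4},\qquad \mathrm{var}(\hat\sigma^2)=2\sigma^4\Big(\frac1n+\frac{2k}{n^2}+\frac5{6nk}\Big)+o(r_n).$$

*Hence $\mathrm{MSE}(\hat\sigma^2)=\mathrm{AMSE}(k)+o(r_n+k^8/n^8)$, where*

$$\mathrm{AMSE}(k)=\frac{2\sigma^4}n+\frac{4\sigma^4k}{n^2}+\frac{5\sigma^4}{3nk}+\frac{L_2^2}{36^2}\frac{k^8}{n^8}.\tag{6}$$

*Every sequence of minimizers of (6) is asymptotic to $k^*=(5n/12)^{1/2}$.*

All three variance terms come from $T$. Indeed, the proof shows that for normal errors and every $n\ge4k$,

$$\mathrm{var}(T)=\frac{2\sigma^4}N\Big\{1+\frac{10k+7}{6k(2k+1)}-\frac{k+1}{2kN}\Big\}.\tag{7}$$

When $m$ is linear, $B=C=0$ and (7) is the exact MSE.

**Remark 1.** For $k=1$, (7) gives $n\,\mathrm{var}(T)/(2\sigma^4)\to35/18$, the known value for the estimator of Gasser et al. (1986). For $n=50$ and $k=4$, this ratio is $1.43$ by (7) and $1.37$ by the variance terms of (6). Table 3 of WY reports a simulated relative MSE of $1.44$ for $n=50$, $m(x)=\sin(\pi x)$ and $\sigma=2$.

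### 3.2. Asymptotic normality based on the variance expansion

The next theorem shows that the excess variance of a differenced estimator is its squared $L^2$ distance from $S$, after both are centered.

**Theorem 2.** *Suppose that $\mathrm E\epsilon_1^4<\infty$. For every mean function and every estimator of the form (2),*

$$\mathrm{cov}(\hat\sigma_d^2,S)=\frac\tau n,\qquad\text{and hence}\qquad\mathrm{var}(\hat\sigma^2_d-S)=\mathrm{var}(\hat\sigma^2_d)-\frac\tau n.$$

A differenced estimator with variance $\tau/n+o(1/n)$, centered at its mean, therefore has the same limit law as $S$. By Theorem 1, this applies to $\hat\sigma^2$.

**Theorem 3.** *With normal errors, $m\in C^2[0,1]$, $k\to\infty$ and $k/n\to0$,*

$$n^{1/2}(\hat\sigma^2-\sigma^2-B)\xrightarrow{d}\mathcal N(0,2\sigma^4).\tag{8}$$

*If in addition $k=O(n^{7/8})$, then*

$$n^{1/2}\Big(\hat\sigma^2-\sigma^2-\frac{L_2k^4}{36n^4}\Big)\xrightarrow{d}\mathcal N(0,2\sigma^4).\tag{9}$$

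*If in addition $k^{8/7}/n\to0$, then $n^{1/2}(\hat\sigma^2-\sigma^2)\xrightarrow{d}\mathcal N(0,2\sigma^4)$.*

The last assertion is the second part of Theorem 4 of WY. The first part of their theorem asserts (9) without the condition $k=O(n^{7/8})$. That condition cannot be dropped, because the remainder in the bias is multiplied by $n^{1/2}$.

**Theorem 4.** *Let the errors be normal.*

(a) *The limit (9) fails for $m(x)=x^3$ and $k=\lfloor n^{11/12}\rfloor$.*

(b) *Fix a sequence $k\to\infty$ with $k/n\to0$. If (9) holds for every $m\in C^2[0,1]$, then $k=O(n^{7/8})$.*

The choice $k\sim k^*$ recommended by WY is unaffected by this correction.

## 4. Variance estimation with non-normal errors

Remark 2 of WY states without proof that a fourth moment can replace normality. The argument above yields the following precise version.

**Theorem 5.** *In model (1), let $\mathrm E\epsilon_1^4<\infty$ and $m\in C^2[0,1]$. If $k\to\infty$ and $k/n\to0$, then the bias is as in Theorem 1, and*

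$$\mathrm{var}(\hat\sigma^2)=\frac\tau n+\frac{2\tau k}{n^2}+\frac{5\sigma^4}{3nk}+o(r_n).\tag{10}$$

*The three limits in Theorem 3 hold, under their respective conditions on $k$, with $\tau$ in place of $2\sigma^4$.*

If $\tau>0$, the two higher-order terms of (10) balance at $k=\{5\sigma^4n/(6\tau)\}^{1/2}$. If $\tau=0$, the limit law is understood as the point mass at zero.

## 5. Discussion

Smoothness and equidistance enter the proof of Theorem 1 only through $B$. The variance expansion and the limit (8) therefore hold, for normal errors with $k\to\infty$ and $k/n\to0$, under any fixed design and mean function satisfying $B=o(k/n+1/k)$.

The count of overlaps uses the equal weights in (3). The two bias-corrected estimators of WY have unequal weights, and we have not rederived the corollaries that concern them. They are of the form (2), however, so Theorem 2 reduces their asymptotic normality to their bias and first-order variance.

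## Appendix A. Proof of Theorem 1

We use $\sum_{h=1}^kh=k(k+1)/2$ and $\sum_{h=1}^kh^2=k(k+1)q/6$, and we may assume that $n\ge4k$.

*Bias.* By Taylor's formula and the uniform continuity of $m''$,

$$\mu_i=-\frac{d_0}{2k}\sum_{j=1}^k\{m(x_{i+j})-2m(x_i)+m(x_{i-j})\}=-\frac{d_0(k+1)q}{12n^2}\{m''(x_i)+o(1)\},\tag{A.1}$$

uniformly in $i\in I$. The factor $d_0(k+1)q/(12n^2)$ is asymptotic to $k^2/(6n^2)$. Also $N^{-1}\sum_{i\in I}m''(x_i)^2\to L_2$, since $I$ omits only $o(n)$ bounded terms of a Riemann sum. Thus $B=\{L_2+o(1)\}k^4/(36n^4)$.

*Variance of $C$.* Write $C=(2/N)\sum_jd_j\sum_{i\in I}\mu_i\epsilon_{i+j}$. Each inner sum has standard deviation $\sigma(NB)^{1/2}$, and $\sum_j|d_j|=2d_0\le2$. The triangle inequality in $L^2$ gives

$$\mathrm{var}(C)\le\frac{16\sigma^2B}N=O\Big(\frac{k^4}{n^5}\Big)=o(r_n).\tag{A.2}$$

Changing the signs of all the errors preserves their joint law, fixes $T$ and negates $C$. So $\mathrm{cov}(T,C)=0$, and $\mathrm{var}(\hat\sigma^2)=\mathrm{var}(T)+o(r_n)$.

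*Variance of $T$.* Let $\rho_h$ be the correlation of $Z_i$ and $Z_{i+h}$. It vanishes for $h\ge q$. For $1\le h<q$, the two windows share $q-h$ points, and each contains the center of the other exactly when $h\le k$. By (4),

$$\rho_h=\frac q{2k}\Big\{\frac{q-h}{q^2}-\frac2q\mathbf 1(h\le k)\Big\}.$$

In other words,

$$\rho_h=-\frac{q+h}{2kq},\qquad\rho_{q-h}=\frac h{2kq}\qquad(1\le h\le k).$$

Pairing the lags $h$ and $q-h$, we obtain

$$\begin{aligned}(2kq)^2\sum_{h=1}^{2k}(N-h)\rho_h^2&=\sum_{h=1}^k\{(N-h)(q+h)^2+(N-q+h)h^2\}\\&=\sum_{h=1}^k\{N(q^2+2qh+2h^2)-q(qh+3h^2)\}\\&=\frac{Nkq(10k+7)}3-k(k+1)q^2.\end{aligned}$$

Centered jointly normal variables satisfy $\mathrm{cov}(U^2,V^2)=2\,\mathrm{cov}(U,V)^2$ (Isserlis, 1918; the case needed is also derived in (D.1)). Hence

$$\mathrm{var}(T)=\frac{2\sigma^4}{N^2}\Big\{N+2\sum_{h=1}^{2k}(N-h)\rho_h^2\Big\}=2\sigma^4\Big\{\frac1N+\frac{10k+7}{6kqN}-\frac{k+1}{2kN^2}\Big\},$$

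which is (7). The three terms in the last braces are $1/n+2k/n^2+o(r_n)$, $5/(6nk)+o(r_n)$ and $O(n^{-2})=o(r_n)$. This proves the variance expansion, and adding $B^2$ gives the MSE.

*Optimal order.* With $t=k/k^*$,

$$\mathrm{AMSE}(k)-\frac{2\sigma^4}n=\frac{4\sigma^4k^*}{n^2}\Big(t+\frac1t\Big)+\frac{L_2^2}{36^2}\frac{k^8}{n^8}.$$

The last term is nonnegative, and at $k=\lceil k^*\rceil$ it is $O(n^{-4})=o(k^*/n^2)$. Comparison with this value of $k$ shows that any minimizer has $t+1/t\le2+o(1)$. This forces $t\to1$. ∎

## Appendix B. Proofs of Theorems 2 and 3

*Theorem 2.* Let $R_i=\sum_jd_jy_{i+j}$. For $|j|\le k$, write $R_i=d_j\epsilon_{i+j}+U$, where $U$ is independent of $\epsilon_{i+j}$ and has mean $\mathrm ER_i$. Then

$$\mathrm{cov}(R_i^2,\epsilon_{i+j}^2)=d_j^2\,\tau+2d_j\,\mathrm E(R_i)\,\mathrm E(\epsilon_1^3).$$

By the two constraints in (2), the sum over $j$ is $\tau$. The errors outside the window are independent of $R_i$, so $\mathrm{cov}(R_i^2,S)=\tau/n$. Averaging over $i\in I$ proves the first identity. The second follows because $\mathrm{var}(S)=\tau/n$. ∎

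*Theorem 3.* Here $\tau=2\sigma^4$. The variable $\hat\sigma^2-B-S$ has mean zero, and by Theorems 1 and 2 its variance is $O(r_n)=o(1/n)$. Therefore

$$n^{1/2}(\hat\sigma^2-\sigma^2-B)=n^{-1/2}\sum_{l=1}^n(\epsilon_l^2-\sigma^2)+o_p(1),$$

and the i.i.d. central limit theorem gives (8).

If $k=O(n^{7/8})$, then $B-L_2k^4/(36n^4)=o(k^4/n^4)=o(n^{-1/2})$, which gives (9). If $k^{8/7}/n\to0$, then $B=o(n^{-1/2})$, which gives the last assertion. ∎

## Appendix C. Proof of Theorem 4

Put $Q_n(m)=n^{1/2}\{B-L_2k^4/(36n^4)\}$. In view of (8), the limit (9) can hold only if the sequence $Q_n(m)$ is bounded.

(a) For $m(x)=x^3$ we have $L_2=12$, and (A.1) holds without the $o(1)$. Hence

$$B=\frac{k^4}{n^4}\Big\{1+O\Big(\frac1k\Big)\Big\}\frac1N\sum_{i\in I}x_i^2,$$

where

$$\frac1N\sum_{i\in I}x_i^2=\frac{(n+1)^2}{4n^2}+\frac{N^2-1}{12n^2}=\frac13-\frac k{3n}+o\Big(\frac kn\Big).$$

For $k=\lfloor n^{11/12}\rfloor$ we have $1/k=o(k/n)$. So $Q_n(m)\sim-n^{1/2}k^5/(3n^5)\sim-n^{1/12}/3$, which is unbounded.

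(b) Each $Q_n$ is a continuous quadratic form on the Banach space $C^2[0,1]$, with norm $\|m\|=\max_{0\le s\le2}\sup|m^{(s)}|$. If $Q_n(m)$ is bounded for every $m$, then by polarization the associated bilinear forms are pointwise bounded. The uniform boundedness principle, applied in each argument in turn, gives a constant $M$ such that $|Q_n(m)|\le M\|m\|^2$ for all $n$ and $m$.

Now take $g_n(x)=n^{-2}\sin(\pi nx)$. It vanishes at every design point, so $B=0$, while $\|g_n\|=\pi^2$ and $L_2=\pi^4/2$. It follows that $n^{1/2}k^4/n^4\le72M$, that is, $k=O(n^{7/8})$. ∎

## Appendix D. Proof of Theorem 5

The bias calculation and (A.2) did not use normality.

The variables $\epsilon_l^2-\sigma^2$ and $\epsilon_l\epsilon_{l'}$ $(l<l')$ are pairwise uncorrelated, with variances $\tau$ and $\sigma^4$ respectively. For $U=\sum_la_l\epsilon_l$ and $V=\sum_lb_l\epsilon_l$, expanding the squares thus gives

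$$\begin{aligned}\mathrm{cov}(U^2,V^2)&=\tau\sum_la_l^2b_l^2+4\sigma^4\sum_{l<l'}a_lb_la_{l'}b_{l'}\\&=2\,\mathrm{cov}(U,V)^2+(\tau-2\sigma^4)\sum_la_l^2b_l^2.\end{aligned}\tag{D.1}$$

Set $d_j=0$ for $|j|>k$, and put $p_l=\sum_{i\in I}d_{l-i}^2$ for $1\le l\le n$. By (D.1), for $n\ge4k$, $\mathrm{var}(T)$ equals the right side of (7) plus $(\tau-2\sigma^4)N^{-2}\sum_lp_l^2$.

We have $0\le p_l\le1$ and $\sum_lp_l=N$. For each of the $2k$ indices $l\notin I$, we also have $p_l\le1-d_0^2=1/q$. Hence

$$0\le N-\sum_lp_l^2=\sum_lp_l(1-p_l)\le\sum_{l\in I}(1-p_l)+\sum_{l\notin I}p_l=2\sum_{l\notin I}p_l<2.$$

The additional term is therefore $(\tau-2\sigma^4)/N+O(n^{-2})$, and $\mathrm{var}(T)$ has the expansion on the right of (10).

It remains to bound $\mathrm{cov}(T,C)$. Theorem 2, applied to the mean functions $m$ and $0$, gives $\mathrm{cov}(C,S)=0$ and $\mathrm{var}(T-S)=O(r_n)$. By the Cauchy–Schwarz inequality and (A.2),

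$$\mathrm{cov}(T,C)=\mathrm{cov}(T-S,C)=o(r_n).$$

This proves (10). The proof of Theorem 3 now applies, with (10) in place of the variance expansion of Theorem 1. ∎
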